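# Less Variable Service Helps Every Class in M/G/1 Accumulating Priority Queues with Ordered Rates and Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a delayed accumulating priority queue, even the expected waiting times depend on more than two moments of the service time. We ask whether more regular service benefits every class. It does in the non-preemptive M/G/1 queue with any number of classes, provided that more urgent classes accumulate priority no later and no more slowly. Reducing the service times in the increasing convex order then reduces every stationary waiting time in the usual stochastic order. The same holds for nonlinear priority functions under an analogous ordering condition. Some such condition is needed: if a delayed class accumulates more than twice as fast as an undelayed one, constant service can increase its probability of missing a waiting time target. Finally, for two ordered classes with a common service distribution, we find the infimum and supremum of the expected waiting times given the mean and variance of service.

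## 1. Introduction

In an *accumulating priority queue* (APQ), a waiting customer's priority grows with their age at a rate set by their class, and a free server takes the customer of highest priority. Kleinrock (1964) introduced the discipline, and Stanford et al. (2014) derived its M/G/1 waiting time distributions. In the *delayed APQ* of Mojalal et al. (2019), the lower of two classes begins to accumulate only after a fixed delay. These models are used to meet health care *key performance indicators* (KPIs), which require a stated fraction of each class to start treatment within a stated time.

Bilodeau and Stanford (2020) computed the expected waiting times of the two-class delayed APQ for exponential and for constant service. They observed numerically that constant service roughly halves both waits, and they suggested interpolating between the two cases when the variance is intermediate. Their detailed KPI calculations assume exponential service. Using these findings for another service distribution raises a question that seems not to have been asked: **does making service more regular improve every KPI of every class?**

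For first-come-first-serve queues, such comparisons are classical (Müller and Stoyan, 2002, Chapter 6). The closest result to ours is that the convex order passes from M/G/1 service times to busy periods (Jean-Marie and Liu, 1992). It applies directly when a waiting time is a random sum built from busy periods, as under static priorities or for the lowest class of the linear APQ. Moyal (2007) compares deadline disciplines with each other, keeping the service distribution fixed. Regularity is not always helpful: under the foreground-background discipline, constant service maximizes the mean queue length (Nuyens, 2004).

A delay makes the rate at which a customer is overtaken depend on their age, so the busy period comparison no longer applies directly. Nor can one argue conditionally on the work found at arrival, since more variable overtaking work can raise the chance of an early start. For the higher classes, the lower classes' waits also enter the problem.

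We answer the question positively for any number of classes under an ordering condition on the priority functions (Theorem 2). The result covers the delayed APQ above and non-preemptive earliest-deadline-first scheduling with class-dependent deadlines. Its main ingredient is a comparison of idle times in a queue whose arrivals are thinned in an arbitrary time-dependent way (Theorem 1). We also show that the ordering condition cannot simply be dropped, and we obtain sharp two-moment bounds that settle both the halving observation and the interpolation proposal.

Section 2 defines the model. Section 3 states the comparison results, and Section 4 applies them to KPIs. Section 5 gives the two-moment bounds, and Section 6 concludes. The proofs are in the appendices.

## 2. Notation and preliminaries

Classes $k=1,\dots,K$ arrive in independent Poisson streams with rates $\lambda_k>0$. Service times are independent, and those of class $k$ are distributed as $S_k>0$. Put $\rho_k=\lambda_k\mathbb ES_k$ and assume $\rho=\sum_k\rho_k<1$. The single server never preempts and never idles while a customer waits. The stationary class-$k$ waiting time, excluding service, is $W_k$. We ignore null events such as ties in priority.

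Let $h_1,\dots,h_K:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and unbounded, with $h_k(0)=0$. Here $h_k(x)$ is the age at which class $k$ reaches priority $x$, so its priority at age $t$ is $f_k(t)=\max\{x:h_k(x)\le t\}$.

**Definition 1.** The APQ is *ordered* if $h_{k+1}-h_k$ is nondecreasing for every $k<K$.

Thus a more urgent class crosses every range of priorities at least as quickly as a less urgent one. The main example has rates $b_1\ge\dots\ge b_K>0$, delays $0\le d_1\le\dots\le d_K$, and
$$f_k(t)=d_K-(d_k-t)_++b_k(t-d_k)_+ .$$
Customers still in their delay period are ranked by the delay they have left. Equal rates give earliest-deadline-first, and zero delays give the linear APQ. The *two-class delayed APQ* of Bilodeau and Stanford is the case $(b_1,d_1)=(1,0)$ and $(b_2,d_2)=(b,d)$, with $0<b\le1$.

For $i\le k$ put $\phi_{ik}=h_i\circ f_k$. The increments of $h_i$ are at most those of $h_k$, and $h_k(f_k(t))=t$. Hence
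$$\phi_{ik}\text{ is nondecreasing and 1-Lipschitz},\qquad \phi_{ik}(0)=0,\qquad h_i=\phi_{ik}\circ h_k. \tag{1}$$

A *thinned queue* is a work-conserving single-server queue on the whole time axis, in which class $i$ arrives as a Poisson process of rate $\lambda_i\theta_i(t)$. Each $\theta_i:\mathbb R\to[0,1]$ is measurable and equals $1$ on $(-\infty,0]$. Its load before thinning is denoted by $\sigma<1$. We write $V_t$ for its workload and $I(a,r)$ for its idle time during $[a,r]$.

We write $X\le_{\rm st}Y$, $X\le_{\rm cx}Y$ or $X\le_{\rm icx}Y$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for all $\varphi$ that are, respectively, nondecreasing, convex, or both. Besides the Mecke formula for sums over Poisson points (Last and Penrose, 2017, Theorem 4.1), we use three known results.

**Theorem 4.A.6 of Shaked and Shanthikumar (2007)** (Separation). *If $X\le_{\rm icx}Y$, then $X\le_{\rm st}Z\le_{\rm cx}Y$ for some $Z$.*

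**Chapter 19 of Last and Penrose (2017)** (Perturbation Formula). *Let $\eta_\varepsilon$ be a Poisson process with intensity $(1-\varepsilon)\Lambda+\varepsilon\Lambda'$, where $\Lambda,\Lambda'$ are finite measures. For bounded measurable $F$,*
$$\frac{d}{d\varepsilon}\mathbb EF(\eta_\varepsilon)=\int\mathbb E[F(\eta_\varepsilon+\delta_x)-F(\eta_\varepsilon)]\,(\Lambda'-\Lambda)(dx).$$

**Kleinrock (1965)** (Conservation Law). *For the APQs above and for static priorities,*
$$\sum_k\rho_k\mathbb EW_k=\frac{\rho}{2(1-\rho)}\sum_k\lambda_k\mathbb ES_k^2 .$$

## 3. Impact of service variability on waiting time distributions

Primes refer throughout to a second system with
$$\lambda_i\le\lambda_i'\quad\text{and}\quad S_i\le_{\rm icx}S_i'\quad\text{for all }i,\qquad \sum_i\lambda_i'\mathbb ES_i'<1. \tag{2}$$
The central case has equal arrival rates and equal mean service times, so that the systems differ only in variability.

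### 3.1. Comparison of waiting times

The first result involves no priorities.

**Theorem 1** (Idle Time Comparison). *Suppose two thinned queues have the same functions $\theta_i$ and satisfy (2). Then, for all $c,w>0$,*
$$\mathbb E\big(c-I(0,w)\big)_+\le\mathbb E\big(c-I'(0,w)\big)_+ .$$
*In particular, $\mathbb P(I(0,w)=0)\le\mathbb P(I'(0,w)=0)$.*

The functions $\theta_i$ need not be monotone. The proof shows that the effect of one extra job, once integrated over its arrival time, is convex in its size.

To connect this with an ordered APQ, fix a class $k$ and a target $w>0$. For $i\le k$ and $t>0$, put $\theta_i(t)=1-\dot\phi_{ik}(t)$, where a dot denotes a derivative. Then $\lambda_i\theta_i(t)$ is the rate at which class $i$ overtakes a class-$k$ customer of age $t$. For $z\ge0$, consider the queue fed by classes $1,\dots,k$ at their full rates until time $z$, and at rates $\lambda_i\theta_i(t)$ afterwards. Let $Y_z$ be its idle time during $[z,w]$, with $Y_z=0$ if $z\ge w$.

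**Proposition 1** (Waiting Times as Idle Times). *In an ordered APQ, let $\sigma=\rho_1+\dots+\rho_k$ and $Z_j=\phi_{kj}(W_j)$ for $j>k$. Then*
$$\mathbb P(W_k>w)=\frac{1-\rho}{1-\sigma}\,\mathbb P(Y_0=0)+\sum_{j>k}\frac{\lambda_j}{1-\sigma}\,\mathbb E\big(S_j-Y_{Z_j}\big)_+, \tag{3}$$
*where $S_j$, $Z_j$ and $(Y_z)_{z\ge0}$ are independent. Moreover, $\mathbb P(Y_0=0)=\sum_{i\le k}\lambda_i\mathbb E(S_i-Y_0)_+$.*

For $k=K$, this is the known first-passage description of the lowest class (Kella and Ravner, 2016; Mojalal et al., 2019). For the other classes, the proof adapts the maximum priority process and accreditation intervals of Stanford et al. (2014). Formula (3) allows an induction from the lowest class upwards, which gives our main result.

**Theorem 2** (Comparison for Every Class). *Suppose two ordered APQs have the same priority functions and satisfy (2). Then*
$$W_k\le_{\rm st}W_k'\qquad\text{for every }k.$$
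*Conversely, if these inequalities hold for all sufficiently small common arrival rates, then $S_k\le_{\rm icx}S_k'$ for every $k$.*

### 3.2. Failure without ordered priorities

Give class 1 priority $t$ and class 2 priority $b(t-d)_+$, but now allow $b>1$. When $d>0$, this discipline is not ordered under either labelling of the classes.

**Proposition 2** (Constant Service Can Be Worse). *Let $b>2$ and $d>0$. There are arrival rates, a target $w$, and a two-point service distribution common to both classes, such that replacing every service time by its mean strictly increases $\mathbb P(W_2>w)$.*

## 4. Consequences for health care KPIs

A KPI is a constraint $\mathbb P(W_k\le w)\ge\alpha$. Fix any collection of KPIs and fix the mean service time of each class. Let $\mathcal F_G$ be the set of pairs, consisting of stable arrival rates and an ordered APQ, that meet all the KPIs under given service distributions. Define $\mathcal F_D$ and $\mathcal F_M$ in the same way for constant and exponential service.

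A distribution is *HNBUE* if it is below the exponential distribution of the same mean in the convex order. This includes all distributions with increasing failure rate, such as the Erlang and uniform distributions. Since $\mathbb ES\le_{\rm cx}S$, Theorem 2 gives the following.

**Corollary 1.** *For all service distributions, $\mathcal F_G\subseteq\mathcal F_D$. If every $S_k$ is HNBUE, then also $\mathcal F_M\subseteq\mathcal F_G$.*

Thus ordered rates and delays that meet the KPIs in an M/M/1 model continue to meet them under any HNBUE service with the same means. KPIs that no ordered APQ meets in the M/D/1 model cannot be met by an ordered APQ under any service distributions with those means.

## 5. Two-moment bounds on expected waiting times

Consider the two-class delayed APQ with $0<b\le1$ and a common service time $S$ of mean one. Fix $\lambda_1$, $\lambda_2$ and $b$. Let $\omega(d)$ be the class-1 expected waiting time at delay $d$ when $S\equiv1$. This is the M/D/1 quantity that Bilodeau and Stanford compute at integer delays. As a function of real $d$, it determines the extremes over all other service distributions.

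**Theorem 3** (Sharp Two-Moment Bounds). *In this model, if $S$ has variance $v\in(0,\infty)$, then*
$$(1+v)\,\omega\Big(\frac d{1+v}\Big)\;\le\;\mathbb EW_1\;\le\;\omega(d)+v\,\omega(0).$$
*The two sides are the infimum and supremum over positive service times with mean one and variance $v$. Both are approached by two-point distributions.*

The conservation law turns these into sharp bounds for class 2. The proof also shows that $\omega$ is strictly decreasing, which gives the next statement.

**Corollary 2.** *In the setting of Theorem 3, let $d>0$. Replacing $S$ by its mean divides $\mathbb EW_1$ by strictly more than $1+v$, and divides $\mathbb EW_2$ by strictly less than $1+v$.*

So the move from M/M/1 to M/D/1 always more than halves the class-1 expected wait and less than halves the class-2 expected wait.

By Theorem 2, HNBUE service keeps each expected wait between its M/D/1 and M/M/1 values. A variance below one does not. Take $\lambda_1=0.5$, $\lambda_2=0.3$ and $b=1$, so that $\omega(0)=2$. The class-1 expected waits have the following limits as $d\to\infty$.

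| Case | Limit |
|---|---|
| M/D/1 | 0.8 |
| Linear interpolation at $v=1/2$ | 1.2 |
| M/M/1 | 1.6 |
| Supremum at $v=1/2$ | 1.8 |

In general, the limiting ratio of the supremum to the M/M/1 value is $\tfrac12+v(1-\rho_1)\omega(0)/\rho$. For any fixed $v>0$, $b$ and $\rho_1$, this is unbounded as $\rho\uparrow1$, by (10) below. Interpolation on the variance alone therefore carries no constant-factor guarantee.

## 6. Conclusions

In an ordered M/G/1 APQ, making any class's service less variable in the convex order cannot harm any class at any waiting time target. In the two-class model with common service and a positive delay, the urgent class gains proportionally more from constant service. The variance alone does not determine the size of that gain, and Theorem 3 gives its extremes.

For two classes with $d>0$, the comparison holds when $0<b\le1$ and fails when $b>2$. We have not settled $1<b\le2$. We also leave open the multi-server case and sharp two-moment bounds for three or more classes.

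## A. Proofs from Section 3

### A.1. Idle times in a thinned queue

Write $\nu_i=\lambda_i\mathbb P(S_i\in\cdot)$, $\lambda=\sum_i\lambda_i$ and $p(t)=\mathbb P(V_t=0)$. Comparison with the unthinned queue gives $p\ge1-\sigma$, with equality on $(-\infty,0]$. It also shows that the total idle time is infinite in both time directions.

Let $T_a(c)$ be the first emptying time when the queue is started at time $a$ with workload $c$. For $a\le r$, put $\psi_c(a,r)=\mathbb P(T_a(c)>r)$.

Adding work $c$ at time $a$ raises $V_r$ by $(c-I(a,r))_+$. On $\{V_a=0\}$, we have $T_a(c)>r$ exactly when $I(a,r)<c$. Since $T_a(c)$ depends only on arrivals after $a$,
$$p(a)\psi_c(a,r)=\mathbb P\big(V_a=0,\ I(a,r)<c\big). \tag{4}$$

For $a\le0\le r$, define
$$q_{a,c}(r)=\mathbb P\big(V_r=0,\ I(a,r)<c\big),\qquad Q_c(r)=\mathbb E\big(c-I(0,r)\big)_+ .$$
The sets $\{a<0:V_a=0,\ I(a,r)<c\}$ and $\{t>r:V_t=0,\ I(0,t)<c\}$ both have Lebesgue measure $(c-I(0,r))_+$. Hence
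$$Q_c(r)=(1-\sigma)\int_{-\infty}^0\psi_c(a,r)\,da=\int_r^\infty q_{0,c}(t)\,dt. \tag{5}$$

The arrivals removed by thinning define the kernel
$$L(t,r)=\sum_i(1-\theta_i(t))\int\psi_s(t,r)\,\nu_i(ds),\qquad 0\le t\le r.$$
It satisfies $0\le L\le\lambda$, and it is nonincreasing and right-continuous in $r$. For bounded measurable $G$, let $\mathcal RG$ be the unique locally bounded solution of the Volterra equation
$$y(r)=G(r)+\int_0^rL(t,r)y(t)\,dt,\qquad r\ge0.$$
The Neumann series shows that $\mathcal R$ is linear, preserves nonnegativity, and commutes with integrals of nonnegative forcing terms.

**Lemma 1.** *On $[0,\infty)$ we have $p=\mathcal R[1-\sigma]$, and $q_{a,c}=\mathcal R[(1-\sigma)\psi_c(a,\cdot)]$ for $a\le0$.*

*Proof.* Let hats refer to the queue with one extra job of size $c$ at time $a$. For $r\ge0$, we have $\hat p(r)=p(r)-q_{a,c}(r)$. Identity (4) also holds for this queue, so $\int_{-\infty}^r\hat p(t)\hat\psi_s(t,r)\,dt=s$ for every $s>0$. Therefore
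$$\sigma=\sum_i\int_{-\infty}^r\!\int\hat p(t)\hat\psi_s(t,r)\,\nu_i(ds)\,dt.$$
If the server is busy at $r$, the current busy period was opened either by the extra job or by a Poisson arrival. The Mecke formula gives
$$1-\hat p(r)=(1-\sigma)\psi_c(a,r)+\sum_i\int_{-\infty}^r\!\int\theta_i(t)\hat p(t)\hat\psi_s(t,r)\,\nu_i(ds)\,dt.$$
Subtract the second equation from the first. The factor $1-\theta_i(t)$ vanishes for $t\le0$, and $\hat\psi_s(t,r)=\psi_s(t,r)$ for $t>0$. Thus $\hat p=\mathcal R[(1-\sigma)(1-\psi_c(a,\cdot))]$. The same argument without the extra job gives the formula for $p$, and subtraction gives the formula for $q_{a,c}$. ∎

**Lemma 2.** *Let $G$ be bounded, nonincreasing and right-continuous, and put $g=\mathcal RG/p$. Then $g$ is nonincreasing, and for $0\le r_1<r_2$,*
$$p(r_2)\big(g(r_2)-g(r_1)\big)\le G(r_2)-G(r_1).$$

*Proof.* For $\gamma\in\mathbb R$, let $y=p\cdot(g-\gamma)=\mathcal R[G-\gamma(1-\sigma)]$. This function is right-continuous. Suppose $r_0=\inf\{r:y(r)<0\}$ is finite. Then $y\ge0$ on $[0,r_0)$ and $y(r_0)\le0$.

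On $[r_0,\infty)$, the function $y$ solves the Volterra equation with kernel $L$ and forcing term
$$G(r)-\gamma(1-\sigma)+\int_0^{r_0}L(t,r)y(t)\,dt.$$
This term is nonincreasing in $r$ and equals $y(r_0)\le0$ at $r_0$. Hence $y\le0$ on $[r_0,\infty)$. So $g(r)<\gamma$ implies $g\le\gamma$ on $[r,\infty)$. Since $\gamma$ was arbitrary, $g$ is nonincreasing.

Now take $\gamma=g(r_1)$. Then $y(r_1)=0$, and
$$y(r_2)=G(r_2)-G(r_1)+\int_0^{r_1}[L(t,r_2)-L(t,r_1)]y(t)\,dt+\int_{r_1}^{r_2}L(t,r_2)y(t)\,dt.$$
Both integrals are nonpositive, because $y\ge0$ before $r_1$ and $y\le0$ after it. ∎

Fix $c>0$. For $r\ge0$, put
$$g_a(r)=\frac{q_{a,c}(r)}{p(r)},\qquad \bar g(r)=\int_{-\infty}^0g_a(r)\,da,\qquad \kappa_i(r)=\bar g(r)+g_0(r)\int_0^r\theta_i(t)\,dt.$$
For $r<0$, put $\kappa_i(r)=\bar g(0)$.

**Lemma 3.** *Each $\kappa_i$ is nonincreasing on $\mathbb R$, and $0\le\kappa_i\le c/(1-\sigma)$.*

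*Proof.* By Lemmas 1 and 2, $g_0$ is nonincreasing. By Lemma 1 and (5), $p\bar g=\mathcal RQ_c$. In particular, $\bar g(0)=c/(1-\sigma)$. Lemma 2 and (5) give
$$\bar g(r_2)-\bar g(r_1)\le-\int_{r_1}^{r_2}g_0(t)\frac{p(t)}{p(r_2)}\,dt.$$
The Volterra equation for $p$ gives $p(r_2)-p(t)\le\lambda(r_2-t)$. So the ratio in the integrand is at least $1-\lambda(r_2-r_1)/(1-\sigma)$. Apply this bound on each cell of a partition of $[r_1,r_2]$, and let the mesh tend to zero. We obtain
$$\bar g(r_2)-\bar g(r_1)\le-\int_{r_1}^{r_2}g_0(t)\,dt\le-(r_2-r_1)g_0(r_2).$$
Since $g_0$ is nonincreasing and $0\le\theta_i\le1$, the other term of $\kappa_i$ increases by at most $(r_2-r_1)g_0(r_2)$. ∎

*Proof of Theorem 1.* Adding arrivals or enlarging jobs reduces idle time on every sample path. By the separation theorem, we may therefore assume $\lambda_i=\lambda_i'$ and $S_i\le_{\rm cx}S_i'$. Interpolate using $(1-\varepsilon)\nu_i+\varepsilon\nu_i'$, which keeps $\sigma$ fixed.

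Fix $a<0$ and write $T=T_a(c)$. The indicator of $\{T>w\}$ depends only on arrivals in $(a,w]$. An extra job of size $s$ at time $t$ can change it only if $a<t<T\le w$. In that case the workload at time $T$ becomes $s$. By the strong Markov property, the indicator then changes from $0$ to $1$ with conditional probability $\psi_s(T,w)$. The perturbation formula and (5) give
$$Q_c'(w)-Q_c(w)=\int_0^1\sum_i\int\Psi_i^\varepsilon(s)\,(\nu_i'-\nu_i)(ds)\,d\varepsilon, \tag{6}$$
where, with all quantities computed in the interpolated queue,
$$\Psi_i^\varepsilon(s)=\mathbb E\int_{-\infty}^0\mathbf 1\{V_a=0,\ T_a(c)\le w\}\,\psi_s(T_a(c),w)\int_a^{T_a(c)}\theta_i(t)\,dt\;da.$$
The indicator of $\{V_a=0\}$ supplies the factor $1-\sigma$ in (5). We now show that $\Psi_i^\varepsilon$ is convex and at most $cs/(1-\sigma)$. The bound justifies the use of Fubini's theorem in (6).

Let $\ell(t)=\int_0^t\mathbf 1\{V_x=0\}\,dx$ for $t\in\mathbb R$, and let $J$ be its generalized inverse. The map $J$ carries Lebesgue measure to Lebesgue measure on the idle set. For almost every $y$, the points $a=J(y)$ and $r=J(y+c)$ satisfy $r=T_a(c)$. Also, for $t\le r$, we have $a<t$ exactly when $I(t,r)<c$. Thus
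$$\mathbf 1\{a<0\}\int_a^r\theta_i=\int_{-\infty}^{r\wedge0}\mathbf 1\{I(t,r)<c\}\,dt+\mathbf 1\{r>0,\ I(0,r)<c\}\int_0^r\theta_i .$$
For fixed $r$, the right side has conditional expectation $\kappa_i(r)$ given $V_r=0$. This is the definition of $\kappa_i$ when $r\ge0$, and it follows from stationarity when $r<0$.

Changing variables from $a$ to $y$, and then from $y+c$ to $r$, gives the first equality below. The second follows from (4):
$$\Psi_i^\varepsilon(s)=\int_{-\infty}^w\kappa_i(r)p(r)\psi_s(r,w)\,dr=\int_0^s\mathbb E\,\kappa_i\big(J(\ell(w)-x)\big)\,dx.$$
By Lemma 3, the last integrand is nondecreasing in $x$ and at most $c/(1-\sigma)$. So $\Psi_i^\varepsilon$ is convex, and (6) is nonnegative. The last assertion of the theorem follows on dividing by $c$ and letting $c\downarrow0$. ∎

### A.2. Waiting times in an ordered APQ

*Proof of Proposition 1.* Busy cycles are independent and identically distributed, with finite expected length and number of customers. All long-run rates below therefore exist by the renewal-reward theorem.

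*Step 1: revealing the arrivals.* Define processes $M_1,\dots,M_K$ as follows. They are zero while the server is idle and at the start of a busy period, and they grow at unit rate during service. At a completion time $t$, set
$$M_i(t)=\min\{M_i(t-),h_i(x)\},$$
where $x$ is the priority of the next customer served, or $x=0$ if there is none.

That customer can be found by a scan. Lower a level $x$ continuously from infinity to zero, and reveal the class-$i$ arrivals in $(t-M_i(t-),\,t-h_i(x)]$ for each $i$. Stop at the first arrival found, and reveal its service time. If none is found, wait for the next arrival.

By induction and the strong Markov property, the following holds at each service start $t$. The class-$i$ customers who have entered service are exactly those who arrived by time $t-M_i(t)$. Given everything revealed, the later arrivals form independent Poisson streams with their original rates and service distributions.

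By (1), both the growth and the updates preserve the inequalities
$$M_i\ge\phi_{ij}(M_j),\qquad i\le j. \tag{7}$$

*Step 2: accreditation intervals.* Call a service *unaccredited* if it opens a busy period or if $h_k(x)\le M_k(t-)$ at its start. Call $z=M_k(t)$ its *level*. By (1) and (7):

- every service of a class $j\ge k$ is unaccredited, and its level is $\phi_{kj}$ applied to its waiting time;
- at the start of an unaccredited service of level $z$, we have $M_i=\phi_{ik}(z)$ for all $i\le k$.

Consider an unaccredited service of level $z$ and length $s$. The process $M_k$ rises at unit rate through this service and all accredited services that immediately follow it. At a completion with $M_k(t-)=r$, the next service is accredited exactly when some waiting customer has priority above $f_k(r)$. Almost surely, this means a customer of a class $i<k$ whose age exceeds $\phi_{ik}(r)$.

The class-$i$ customers who have become eligible in this way occupy an initial segment of the stream that was unrevealed at level $z$. That segment has length
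$$(r-z)-\big(\phi_{ik}(r)-\phi_{ik}(z)\big)=\int_z^r\theta_i .$$
On the clock $M_k$, they therefore become eligible as a Poisson process of rate $\lambda_i\theta_i$. Since $\theta_k=0$ on $(0,\infty)$, the rise of $M_k$ ends at a value distributed as $T_z(s)$ in the thinned queue of classes $1,\dots,k$.

*Step 3: level crossings.* Let $u(r)$ be the rate of completions with $M_k(t)\le r<M_k(t-)$. It is bounded by the total arrival rate.

While a scan lowers $M_k$ through an interval $dz$, it reveals a new class-$i$ interval of length $\dot\phi_{ik}(z)\,dz$ for each $i\le k$, by (7). By Poisson compensation, the unaccredited class-$i$ services found by scans at levels in $dz$ occur at rate
$$\lambda_i(1-\theta_i(z))u(z)\,dz.$$
Taking $i=k$ shows that $u$ is the density of $W_k$ on $(0,\infty)$.

There are two other sources of unaccredited services. Each class $i\le k$ opens busy periods at rate $\lambda_i(1-\rho)$, at level zero. Each class $j>k$ starts services at rate $\lambda_j$, at a level distributed as $Z_j$ and independent of the service length.

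In every busy cycle, $M_k$ crosses $r$ upwards and downwards equally often. Equating the two rates, as in Brill and Posner (1977), gives
$$u(r)=(1-\rho)\sum_{i\le k}\lambda_i\mathbb E\psi_{S_i}(0,r)+\sum_{j>k}\lambda_j\mathbb E\big[\psi_{S_j}(Z_j,r);\,Z_j\le r\big]+\int_0^rL(t,r)u(t)\,dt. \tag{8}$$

*Step 4: solving the equation.* Apply Lemma 1 and (5) to the queue that defines $Y_z$, with the time origin moved to $z$. This gives
$$\int_w^\infty\mathcal R\big[\psi_c(z,\cdot)\mathbf 1_{[z,\infty)}\big](r)\,dr=\frac{\mathbb E(c-Y_z)_+}{1-\sigma}. \tag{9}$$
Also, $Y_0=0$ exactly when a busy period opened before time $0$ lasts until $w$. The Mecke formula and (5) give
$$\mathbb P(Y_0=0)=(1-\sigma)\sum_{i\le k}\lambda_i\int_{-\infty}^0\mathbb E\psi_{S_i}(a,w)\,da=\sum_{i\le k}\lambda_i\mathbb E(S_i-Y_0)_+ .$$
Solve (8) with $\mathcal R$, integrate over $r>w$, and use (9) to obtain (3). ∎

*Proof of Theorem 2.* Fix $k$ and $w>0$. Assume inductively that $W_j\le_{\rm st}W_j'$ for all $j>k$; this is vacuous when $k=K$. By (1), $Z_j\le_{\rm st}Z_j'$.

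Put $\beta=\mathbb P(Y_0'=0)$ and
$$D(z,c)=\mathbb E(c-Y_z')_+-c\beta=\int_0^c\big[\mathbb P(Y_z'\le y)-\beta\big]\,dy.$$
Increasing $z$ adds arrivals and shortens the window $[z,w]$, so $Y_z'$ is stochastically nonincreasing in $z$. Hence $D$ is nonnegative, nondecreasing in both arguments, and convex in $c$.

Theorem 1 gives $\mathbb P(Y_0=0)\le\beta$ and $\mathbb E(c-Y_z)_+\le\mathbb E(c-Y_z')_+$. Insert these in (3), and use $1-\rho+\sum_{j>k}\rho_j=1-\sigma$. Then
$$\mathbb P(W_k>w)\le\beta+\sum_{j>k}\frac{\lambda_j}{1-\sigma}\mathbb ED(Z_j,S_j)\le\beta+\sum_{j>k}\frac{\lambda_j'}{1-\sigma'}\mathbb ED(Z_j',S_j').$$
By (3), the right side equals $\mathbb P(W_k'>w)$. This completes the induction.

For the converse, take $\lambda_k=\varepsilon$ and all other arrival rates equal to $\varepsilon^2$. As $\varepsilon\downarrow0$, we have $\mathbb P(Y_0=w)\to1$. Proposition 1 and dominated convergence give
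$$\varepsilon^{-1}\mathbb P(W_k>w)\to\mathbb E(S_k-w)_+,$$
and the same holds with primes. Hence $\mathbb E(S_k-w)_+\le\mathbb E(S_k'-w)_+$ for all $w>0$, which is equivalent to $S_k\le_{\rm icx}S_k'$. ∎

*Proof of Proposition 2.* Choose $m\in(d,\,bd/(b-1))$ and $w\in(m,\,m+d)$. Let the service time be $m\pm\delta$ with equal probabilities. Take $\delta\ge0$ small enough that all possible service times $s_1,s_2$ satisfy
$$0<w-s_2<d<s_1,\qquad b(s_1-d)<s_1.$$
Put $\lambda_1=\varepsilon$ and $\lambda_2=\varepsilon^2$. Add a tagged class-2 customer to the stationary queue at time $0$, and consider the busy period then in progress in the queue without this customer.

If that busy period is absent or contains one customer, the tagged wait is less than $w$. The probability that it contains at least three customers, or two of which at least one is of class 2, is $O(\varepsilon^3)$.

Otherwise it contains two class-1 customers, with service times $s_1,s_2$. Let the first finish at time $y<s_1$, when the second has age $x\in(0,s_1)$. For given service times, such pairs $(x,y)$ occur with density $\varepsilon^2(1+O(\varepsilon))$. The tagged wait exceeds $w$ exactly when $y+s_2>w$ and $x>b(y-d)_+$. Averaging over $s_1$ and $s_2$,
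$$\begin{aligned}\mathbb P(W_2>w)&=\varepsilon^2\,\mathbb E\int_{w-s_2}^{s_1}\big(s_1-b(y-d)_+\big)\,dy+O(\varepsilon^3)\\&=\varepsilon^2\Big[m(2m-w)-\frac b2(m-d)^2+\Big(1-\frac b2\Big)\delta^2\Big]+O(\varepsilon^3).\end{aligned}$$
Since $b>2$, a fixed small $\delta>0$ gives a strictly smaller probability than $\delta=0$ once $\varepsilon$ is small enough. ∎

## B. Proofs from Section 5

*Proof of Theorem 3.* Let $N$ be the class-2 waiting time under static non-preemptive priority, and let $N_D$ be its version for $S\equiv1$.

*Step 1: reduction to static priority.* We follow the argument of Bilodeau and Stanford (2020). Both $W_2$ and $N$ are first emptying times from the stationary workload, with class-1 arrivals at rate $\lambda_1$ until time $d$. Afterwards the rates are $\lambda_1(1-b)$ and $\lambda_1$, respectively. Work $x$ remaining at time $d$ is cleared in expected time $x/(1-\rho_1(1-b))$ in the first case and $x/(1-\rho_1)$ in the second. Hence
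$$\mathbb EN-\mathbb EW_2=\frac{\rho_1b}{1-\rho_1(1-b)}\,\mathbb E(N-d)_+ .$$
The conservation law and the classical static priority means give
$$\mathbb EW_1=\frac{\rho(1+v)}{2(1-\rho_1)}+\frac{\rho_2b}{1-\rho_1(1-b)}\,\mathbb E(N-d)_+,\qquad \mathbb EN=\frac{\rho(1+v)}{2(1-\rho_1)(1-\rho)}. \tag{10}$$
It therefore suffices to prove the sharp bounds
$$\mathbb E\big((1+v)N_D-d\big)_+\le\mathbb E(N-d)_+\le\mathbb E(N_D-d)_++v\,\mathbb EN_D. \tag{11}$$

*Step 2: the upper bound.* Theorem 1, with $\theta_1=1$ and $\theta_2=0$ after time zero, gives $N_D\le_{\rm st}N$. Therefore
$$\mathbb E(N-d)_+=(1+v)\mathbb EN_D-\mathbb E\min(N,d)\le(1+v)\mathbb EN_D-\mathbb E\min(N_D,d). \tag{12}$$
This is the upper bound in (11).

*Step 3: the lower bound.* Let $B$ be a busy period of class 1 alone, and let $B_e$ have density $\mathbb P(B>t)/\mathbb EB$. Write tildes for Laplace–Stieltjes transforms. Substituting $s+\lambda_1(1-\tilde B(s))$ into the Pollaczek–Khinchine formula gives
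$$\tilde N(s)=(1-\rho)\,\frac{1-\rho_1+\rho_1\tilde B_e(s)}{1-\rho_1-\rho_2\tilde B_e(s)}. \tag{13}$$
So $N$ is a sum of independent copies of $B_e$, and the law of the number of terms depends only on the loads.

Let $S^*$ equal $1+v$ with probability $1/(1+v)$ and zero otherwise. It has the same first two moments as $S$, and it is the classical minimum in the 3-convex order (Denuit et al., 1998). Jobs of size zero contribute no work, so the corresponding $N^*$ has the law of $(1+v)N_D$.

Write $X\preceq Y$ if $\mathbb E(X-x)_+^2\le\mathbb E(Y-x)_+^2$ for all real $x$. This relation is preserved by independent sums and by mixtures. We claim that $B^*\preceq B$.

Let $B_0=0$ and $B_{n+1}=C_n(S)$, where $C_n(s)$ is $s$ plus a compound Poisson process at time $s$, with rate $\lambda_1$ and jumps distributed as $B_n$. Then $B_n$ is the work in the first $n$ generations of a busy period, and it increases to $B$.

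Fix $x$ and put $\chi(s)=\mathbb E(C_n(s)-x)_+^2$. Its derivative is $\dot\chi(s)=\mathbb E\zeta(C_n(s))$, where
$$\zeta(y)=2(y-x)_++2\lambda_1\mathbb E\int_0^{B_n}(y+t-x)_+\,dt.$$
The function $\zeta$ is convex, and $C_n$ has stationary, independent, nonnegative increments. Hence $\dot\chi$ is convex.

Let $P$ be the quadratic that agrees with $\chi$ at $0$ and is tangent to it at $1+v$. The convex function $\dot\chi-\dot P$ vanishes at $1+v$ and, by Rolle's theorem, at a point of $(0,1+v)$. It is nonpositive between these two points and nonnegative elsewhere. So $\chi\ge P$ on $[0,\infty)$, and
$$\mathbb E\chi(S)\ge\mathbb EP(S)=\mathbb EP(S^*)=\mathbb E\chi(S^*).$$
Thus $B_n^*\preceq B_n$ implies $C_n^*(S^*)\preceq C_n(S^*)\preceq C_n(S)$. Induction and monotone convergence prove the claim.

For $x\ge0$ we have $\mathbb E(B_e-x)_+=\mathbb E(B-x)_+^2/(2\mathbb EB)$, and $\mathbb EB^*=\mathbb EB$. Hence $B_e^*\le_{\rm icx}B_e$. By (13), $N^*\le_{\rm icx}N$, which gives the lower bound in (11).

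*Step 4: sharpness.* We use the familiar two-point family (see Whitt, 1984). For $y\in(0,1)$, there is a distribution on $\{y,\ 1+v/(1-y)\}$ with mean one and variance $v$. It converges weakly to the law of $S^*$ as $y\downarrow0$, and to the constant $1$ as $y\uparrow1$.

Both limits have mean one. The value $\tilde B(s)$ is the fixed point of the map $z\mapsto\tilde S(s+\lambda_1(1-z))$ on $[0,1]$, whose Lipschitz constant is at most $\rho_1<1$. So $\tilde B(s)$ converges in both cases, and (13) shows that $N$ converges weakly to $N^*$ and to $N_D$, respectively. Since $\min(\cdot,d)$ is bounded and continuous, the equality in (12) shows that $\mathbb E(N-d)_+$ tends to the two bounds in (11). ∎

*Proof of Corollary 2.* The variable $N_D$ is unbounded, so (10) shows that $\omega$ is strictly decreasing. For $d>0$, Theorem 3 therefore gives $\mathbb EW_1>(1+v)\omega(d)$. By the conservation law, $\rho_1\mathbb EW_1+\rho_2\mathbb EW_2$ is exactly $1+v$ times its M/D/1 value. The reverse strict inequality for class 2 follows. ∎
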